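# Learning from Fewer Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from streams, $n$ learners each observe a part of a language and may pool their observations finitely often; at least $m$ of them must identify the language in the limit. Jain, Stephan and Ye asked when every class learnable with parameters $m,n$ is also learnable with parameters $m',n'$, and proved that $n'\le n$ is necessary. We show that $n'$ cannot be much smaller than $n$ either. Let $m'\le m$ and $r=m/m'$. The inclusion holds if $0\le n-n'\le\frac18(r-1)\min(m,n')$, and only if $0\le n-n'\le Cr^2\min(m,n')$, where $C$ is an absolute constant. Thus, for fixed $m$, only a bounded number of streams can be given up, however large $n$ is. This has no counterpart in team learning or in the learning of indexed families. For hypothesis spaces whose equivalence problem is decidable in the limit, we determine the largest possible value of $n-n'$ up to a constant factor: it is $\Theta(m^3/m'^2)$ whenever $m\ge 2m'$. The separation uses a colouring game, which we analyse with the Borsuk–Ulam theorem and Fourier analysis of monotone functions.

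## 1 Introduction

Suppose that a network of observatories studies some phenomenon, and that part of the network is to be closed. No data are lost, since the remaining stations take over all observations. One is also prepared to accept that fewer stations arrive at the right theory. How many stations can be closed?

Jain, Stephan and Ye [8] introduced a model in which this question is precise. It is based on Gold's identification in the limit [5]. A language is spread by an adversary over $n$ streams, each stream is watched by one learner, and the learners may synchronize finitely often. The criterion $[m,n]\mathbf{StreamEx}$ requires $m$ of them to converge to a grammar for the language. The central problem of [8] is to decide for which parameters
$$[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}. \tag{$*$}$$
They solved it for indexed families, where only the success ratios $m/n$ and $m'/n'$ matter. For general classes they found three kinds of obstacle: more streams, more learners required to succeed, and obstacles inherited from team learning, in which all learners see the whole text [6]. This leaves open what happens if $n'\le n$, $m'\le m$ and the second success ratio is far below the first. One might expect $(*)$ to hold there. We show that it fails for almost all $n$ as soon as $m$ is fixed and $n'$ is at most a fixed fraction, less than one, of $n$.

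In related work, Ambainis, Apsītis, Freivalds, Gasarch and Smith [1] used games to compare teams of finite learners. Charikar, Pabbaraju and Tewari [4] characterized identification with a list of hypotheses. In both settings the data are not divided among the learners.

Section 2 contains the definitions. In Section 3 we give a simulation that saves streams (Theorem 6). Section 4 is combinatorial: it introduces a colouring game and bounds the number of colours that can be saved in it (Theorem 9). In Section 5 we turn this bound into a diagonalization and obtain the main result (Theorem 11). For $m'\le m$ and $r=m/m'$,
$$0\le n-n'\le\tfrac18(r-1)\min(m,n')\ \Longrightarrow\ (*)\ \Longrightarrow\ 0\le n-n'\le Cr^2\min(m,n').$$
For each fixed $r>1$ the two conditions agree up to a constant factor. For $m'=1$ and $m\geq 2$, the largest number of streams that can be given up lies between $\Omega(m^2)$ and $O(m^3)$.

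In Section 6 we compare this with team learning. Halving a team costs at most a constant factor in the success ratio, whereas halving the number of streams reduces a success ratio $\alpha$ to $O(\alpha^{3/2})$. In Section 7 we prove that the bound $r^2m$ is sharp for hypothesis spaces with a limit-decidable equivalence problem (Corollary 16). For acceptable numberings a gap of order $r$ remains.

## 2 Preliminaries and the Stream Model

We write $W_0,W_1,\dots$ for an acceptable numbering of the r.e. sets, $K$ for the halting problem and $\langle\cdot\rangle$ for a recursive coding of tuples. A *sequence over* $X$ has its entries in $X\cup\{\#\}$, where $\#$ is a pause. The set of numbers in a sequence $T$ is $\mathrm{ctnt}(T)$, and its initial segment of length $t$ is $T[t]$. A *text* for $X$ is an infinite sequence with content $X$. A *streamed text* for $L$ is a tuple $T=(T_1,\dots,T_n)$ of texts whose contents have union $L$; the contents may overlap. Initial segments of such tuples are taken componentwise.

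**Definition 1** (Jain, Stephan and Ye [8]). A team $M_1,\dots,M_n$ of total recursive learners processes $T$ as follows. Initially $sync_0=0$. At time $t$, the learner $M_j$ reads $T_j[t]$ and $T[sync_t]$, makes a conjecture (possibly "?") and may request synchronization. If some learner does so, then $sync_{t+1}=t$; otherwise $sync_{t+1}=sync_t$.

The team *$[m,n]$-learns* $L$ if, on every streamed text for $L$, there are only finitely many requests and at least $m$ learners converge to an index for $L$. A class is in $[m,n]\mathbf{StreamEx}$ if one team $[m,n]$-learns all its members. Restricting to streamed texts with $T_1=\dots=T_n$ gives $[m,n]\mathbf{TeamEx}$.

Indices refer to $W_0,W_1,\dots$ unless stated otherwise. We write $[m,n]\mathbf{KeStreamEx}$ for the classes learnable with respect to some uniformly r.e. hypothesis space $H_0,H_1,\dots$ for which the relation $H_a=H_b$ is $K$-recursive. One-one numberings are examples of such spaces; see Jain and Stephan [7]. Clearly $[m,n]\mathbf{KeStreamEx}\subseteq[m,n]\mathbf{StreamEx}$.

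Throughout, $1\le m\le n$ and $1\le m'\le n'$.

**Fact 2** ([8, Theorem 14, Corollary 10, Theorem 15]). *If $(*)$ holds, then*

- *(a) $n'\le n$;*
- *(b) $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$;*
- *(c) $m'\le m$ or $n'<2m$.*

In particular, an inclusion with $m'>m$ has $n'<2m'$ and hence $n<2m$. We therefore concentrate on $m'\le m$, and always write $r=m/m'$.

We use the limit lemma in the following form. If a procedure with the jump of a learner's stream as oracle halts with an index, then the learner can converge to that index by approximating the oracle. The same applies to the oracle $K$.

Let $\sigma$ be an initial segment of length $\ell$ of a streamed text. It determines $s=sync_{\ell+1}\le\ell$. For a nonempty finite sequence $\tau$, let $M_j^\sigma(\tau)$ be the conjecture of $M_j$ on reading $\sigma_j\tau$ and $\sigma[s]$. A finite or infinite sequence is *quiet for $j$* if $M_j$ makes no request on reading $\sigma_j\tau$ and $\sigma[s]$, for any nonempty finite initial segment $\tau$ of that sequence.

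**Remark 3.** On $(\sigma_1U_1,\dots,\sigma_nU_n)$ there is no request after time $\ell$ iff each $U_j$ is quiet for $j$. In that case $M_j$ conjectures $M_j^\sigma(U_j[t])$ at time $\ell+t$, for all $t\ge1$. Both statements follow by induction on time.

When one team imitates another, we call the members of the new team *simulators*. Both of our simulations begin with the next lemma.

**Lemma 4.** *Suppose $M_1,\dots,M_n$ $[m,n]$-learn $L$, and $n'\le n$ simulators receive a streamed text for $L$ whose streams have contents $X_1,\dots,X_{n'}$. By a protocol independent of $L$ and with finitely many synchronizations, they can converge to a common pair $(\sigma,Q)$ such that:*

- *(a) $\mathrm{ctnt}(\sigma)\subseteq L$, $Q\subseteq\{1,\dots,n\}$ and $|Q|=m$;*
- *(b) every nonempty finite sequence $\tau$ over any one $X_i$ is quiet for all $j$, and satisfies $M^\sigma_j(\tau)=M^\sigma_j(\#)$ for all $j\in Q$.*

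*Moreover:*

- *(c) Assign distinct learners to the simulators. Give the learner assigned to $i$ any text for $X_i$, and give each other learner $j$ any infinite sequence over $L$ that is quiet for $j$. Then at least $m$ of the $M^\sigma_j$ converge to an index for $L$.*

**Proof.** The team has a locking sequence on $L$ [8, Fact 5], in the sense of Blum and Blum [3]. This means that some pair satisfies (a), and satisfies (b) even for all sequences over $L$.

Enumerate all pairs with $|Q|=m$. Given the synchronized segment $T[s]$, the *candidate* is the first of the first $s$ pairs such that $\mathrm{ctnt}(\sigma)\subseteq\mathrm{ctnt}(T[s])$ and no sequence of length at most $s$ over some $\mathrm{ctnt}(T_i[s])$ violates (b). At time $t$, simulator $i$ requests synchronization if there is no candidate, or if a sequence of length at most $t$ over $\mathrm{ctnt}(T_i[t])$ violates (b) for the candidate.

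If there were infinitely many requests, the candidate would converge to the first pair satisfying (a) and (b), and the requests would stop. So there are finitely many, and the last candidate satisfies (a) and (b).

In (c), the given sequences extend $\sigma$ to a streamed text for $L$, and Remark 3 applies. □

## 3 Simulation with Fewer Streams

We first need a majority argument of the kind used for teams by Jain and Sharma [6] and for streams in [8].

**Lemma 5.** *Let $\mu,k\geq 1$ and $N<(k+2)\mu/2$. There is an algorithm that reads $N$ sequences of conjectures and writes $k$ sequences, with the following property. Whenever $\mu$ input sequences converge to indices for the same language, some output sequence converges to an index for that language.*

**Proof.** By the limit lemma, it suffices to produce at most $k$ indices using the jump of the input as oracle.

At stage $s$, call $j$ *present* if the $j$-th sequence has a constant value $g_j\in\mathbb N$ from position $s$ on. Divide the present $j$ into classes according to $W_{g_j}\cap\{0,\dots,s\}$. For each class $C$ with $|C|\ge\mu$, check whether some set $I$ chosen earlier has $|I\cap C|>\mu/2$. If not, choose $I\subseteq C$ with $|I|=\mu$, and produce an index for the set of numbers lying in $W_{g_j}$ for more than half of the $j\in I$.

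If at least $\mu$ sequences converge to indices for $L$, then all such sequences eventually form one class. Some chosen set has its majority in this class, so an index for $L$ is produced.

To count the chosen sets, suppose $I$ is chosen at stage $s$. Let $C_I$ consist of all $j$ that are ever present and whose language agrees up to $s$ with the languages of $I$. If $I'$ is chosen after $I$, then $C_{I'}$ is contained in $C_I$ or disjoint from it. Also $|I\cap C_{I'}|\le\mu/2$, since the members of $I$ were present when $I'$ was chosen. So the sets $C_I$ are distinct and form a forest under inclusion.

We claim that a node $C_I$ whose subtree has $v$ nodes has at least $(v+1)\mu/2$ elements. For a leaf this is clear. With one child, at least $\mu/2$ elements of $I$ lie outside the child. With two or more children, their bounds add up to at least $(v+1)\mu/2$. Hence a nonempty forest with $v$ nodes has $(v+1)\mu/2\le N$, and so $v\le k$. □

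**Theorem 6.** *If $m'\le m$ and $0\le n-n'\le\frac18(r-1)\min(m,n')$, then $(*)$ holds.*

**Proof.** Put $d=n-n'$ and run the protocol of Lemma 4. A simulator *copies* $j$ if it runs $M^\sigma_j$ on its own stream.

If $r\le8$, then $d\le m-m'$. Let the simulators copy distinct learners, and apply Lemma 4(c) with $\#^\infty$ for the other $d$ learners. At least $m-d\ge m'$ simulators succeed.

If $r>8$, put $k=\lfloor\min(m,n')/m'\rfloor\ge1$ and $\mu=m-m'+1$. Set aside $km'$ simulators as *reserves*, and assign distinct members of $Q$ to them. The other simulators copy distinct further learners. The number of learners not copied is
$$N=km'+d\le\frac{km}8+\frac{(k+1)m}8<\frac{(k+2)\mu}2 .$$
The reserves apply Lemma 5 to the conjectures of these $N$ learners $M^\sigma_j$ on $\#^\infty$. Each output sequence is followed by $m'$ reserves.

Apply Lemma 4(c) with the actual streams for the assigned learners and $\#^\infty$ for the others. By Lemma 4(b), all $N$ uncopied learners behave as on $\#^\infty$. If fewer than $m'$ copying simulators succeed, then at least $\mu$ uncopied learners succeed, and hence so do $m'$ reserves. □

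## 4 A Colouring Game

In the following game, points will stand for the given learners and colours for the simulators.

**Definition 7.** Let $V$ be a finite set of *points*, and call $1,\dots,n'$ *colours*. A map $G$ from subsets of $V$ to sets of colours is *admissible* if it is monotone under inclusion and
$$|G(A)|\le|A|+2m\quad\text{for all }A\subseteq V.$$
In each round of the *game on $G$*, Presenter chooses an $m$-element set $J\subseteq V$ disjoint from her earlier choices. Responder must answer with $m'$ colours from $G(J)$ that he has not used before. Presenter wins if at some point he cannot answer. Otherwise Responder wins.

The next lemma is a version, for monotone maps, of Lindström's theorem on equal unions [10]. Its proof follows the pattern of Bárány's proof [2] of Kneser's conjecture. It uses the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^{h+1}$ to $\mathbb R^h$ takes the same value at two antipodal points.

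**Lemma 8.** *Let $G$ be any monotone map from subsets of a finite set $S$ to finite sets. Then there are disjoint $A,B\subseteq S$ with $G(A)=G(B)$ and $|A|+|B|\ge|S|-|G(S)|$.*

**Proof.** Let $h=|G(S)|$. Regard $S$ as a set of reals, and regard unit vectors $v\in\mathbb R^{h+1}$ as nonzero polynomials of degree at most $h$. For $x\in G(S)$, define the continuous function
$$\phi_x(v)=\sum_{D\subseteq S,\ x\in G(D)}\ \prod_{j\in D}\max(v(j),0),$$
where an empty product is $1$. By monotonicity, $\phi_x(v)>0$ iff $x\in G(\{j:v(j)>0\})$.

Choose $v$ with $\phi_x(v)=\phi_x(-v)$ for all $x$. Then $A=\{j:v(j)>0\}$ and $B=\{j:v(j)<0\}$ satisfy $G(A)=G(B)$. At most $h$ points are zeros of $v$. □

We also need some standard facts. A *$p$-random* subset contains each point independently with probability $p$. Let $f$ be a monotone $\{0,1\}$-valued function on the subsets of a finite set, and let $S$ be $p$-random. Put
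$$h(p)=\mathrm E f(S),\qquad I_j(p)=\mathrm E[f(S\cup\{j\})-f(S-\{j\})].$$

- The probability that $S$ has two disjoint subsets on which $f=1$ is at most $h(p)^2$ (van den Berg and Kesten [12]).
- $h'(p)=\sum_jI_j(p)$ (the Margulis–Russo formula [11, Section 8.4]).
- In the orthonormal basis $\prod_{j\in D}(1_{j\in S}-p)/\sqrt{p(1-p)}$, the coefficients of $f$ satisfy $\hat f(\emptyset)=h(p)$, $\hat f(\{j\})^2=p(1-p)I_j(p)^2$ and $\sum_D\hat f(D)^2=h(p)$ [11, Section 8.4].

The idea of comparing two densities through noise stability, used in Claim 1 below, appears in Keevash, Lifshitz, Long and Minzer [9, Section 6].

**Theorem 9.** *Let $m'\le m$ and $\rho=\lceil r\rceil$. If $|V|-n'\ge10^{19}\rho^2m$, then Presenter has a winning strategy for every admissible $G$.*

**Proof.** The game is finite, so suppose that Responder has a winning strategy, and let him follow it. We show that many colours are tied to single points. Presenter will make him spend such colours elsewhere, and will then present these points.

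To *present* a set $P$ of points not yet chosen means to choose $\lfloor|P|/m\rfloor$ disjoint $m$-subsets of $P$ in succession. This makes Responder use at least $(|P|-m)/\rho$ new colours from $G(P)$.

By Lemma 8 there are disjoint $A,B\subseteq V$ with $G(A)=G(B)$ such that $U=A\cup B$ has $N\ge10^{19}\rho^2m$ points. Admissibility, applied to the smaller of $A,B$, gives
$$|G(A)|\le N/2+2m. \tag{1}$$
Fix the constants
$$\kappa=10^4,\qquad y=10^{12}\rho m,\qquad \beta=10^7m .$$
Let $R$ be a $(320m/N)$-random subset of $U$. A point $j\in U$ *owns* a colour $x$ if $\Pr[x\in G(R\cup\{j\})]\ge1/\kappa$.

*Claim 1. If $Z\subseteq U$ and $|Z|\ge N/5$, then at least $y$ colours of $G(Z)$ have an owner in $Z$.*

Suppose not. Put $\varepsilon=1/(\kappa^2\rho)$. Let $E$ consist of the colours $x\in G(Z)$ that have an owner in $Z$ or satisfy $\Pr[x\in G(R)]>\varepsilon$. Since $\mathrm E|G(R)|\le322m$, we have $|E|\le y+322m/\varepsilon\le2y$. Put $G'(S)=G(S)-E$ for $S\subseteq Z$.

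Take a maximal family of disjoint $m$-sets $J\subseteq Z$ with $|G'(J)|<m'/2$. In a play in which these sets are chosen, each costs Responder more than $m'/2$ new colours of $E$. So the family has at most $4y/m'$ members and covers at most $4\rho y\le N/10$ points. Deleting these points leaves a set $Z'$ of size $z\ge N/10$ with
$$|G'(J)|\ge m'/2\quad\text{for all }J\subseteq Z'\text{ with }|J|\ge m. \tag{2}$$

For $x\in G'(Z')$, let $f_x$ be the indicator of $x\in G'(S)$, as a function of $S\subseteq Z'$. Define $h_x$ and $I_{x,j}$ from $f_x$ as above, and put $g=\sum_xh_x$. Admissibility gives $g(p)\le pz+2m$.

Let $p_0=16m/z$. Since $2p_0\le320m/N$, monotonicity and the definition of $E$ give
$$h_x(p)\le\varepsilon,\qquad I_{x,j}(p)\le1/\kappa\qquad\text{for }p\le2p_0. \tag{3}$$

We first show that $g(p_0)\ge m$. Let $S\subseteq Z'$ be $p_0$-random. Call $x$ *double* if $f_x=1$ on two disjoint subsets of $S$. The expected number of double colours is at most $\sum_xh_x(p_0)^2\le18\varepsilon m$. If $|G'(S)|\le|S|-2m$, then Lemma 8 and (2) yield at least $m'/2$ double colours. By Markov's inequality, this event has probability at most $36\varepsilon\rho<1/4$. By Chebyshev's inequality, $\Pr[|S|<4m]\le1/9$. So $|G'(S)|>2m$ with probability at least $1/2$, and $g(p_0)\ge m$.

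By the mean value theorem there is $p\in(p_0,2p_0)$ with $g'(p)\le g(2p_0)/p_0$. For this $p$ we have $\kappa p<1$ and
$$m\le g(p)\le34m,\qquad pg'(p)\le68m,\qquad g(\kappa p)\le34\kappa m. \tag{4}$$

Now let $S\subseteq Z'$ be $\kappa p$-random. Given $S$, let $S_1,S_2$ be independent $(1/\kappa)$-random subsets of $S$; each is then a $p$-random subset of $Z'$. We estimate $c_x=\mathrm E[f_x(S_1)f_x(S_2)]$ in two ways.

The variable $F_x=\mathrm E[f_x(S_1)\mid S]$ has mean $h_x(p)$ and second moment $c_x$, and it vanishes unless $f_x(S)=1$. By the Cauchy–Schwarz inequality, $h_x(p)\le\sqrt{c_x\,h_x(\kappa p)}$. Summing over $x$ and using the same inequality again,
$$\sum_xc_x\ge\frac{g(p)^2}{g(\kappa p)}\ge\frac m{34\kappa}.$$

On the other hand, the pairs $(1_{j\in S_1},1_{j\in S_2})$ are independent for different $j$. Each has correlation $\theta=(1/\kappa-p)/(1-p)\in[0,1/\kappa]$. Hence, by (3),
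$$c_x=\sum_D\theta^{|D|}\hat f_x(D)^2\le h_x(p)^2+\frac p\kappa\sum_jI_{x,j}(p)^2+\frac{h_x(p)}{\kappa^2}\le\frac{2h_x(p)+ph_x'(p)}{\kappa^2}.$$
By (4), $\sum_xc_x\le136m/\kappa^2$. So $\kappa\le34\cdot136=4624$, a contradiction. This proves Claim 1.

*Claim 2. Let $Y$ be a set of $y$ colours, each with an owner in a set $Z$ of points not yet chosen. Then there is $P\subseteq Z$ with $|P|\le y$ whose presentation makes Responder use at least $\beta$ new colours from $Y$.*

Fix an owner $o(x)\in Z$ for each $x\in Y$, and let $Y'=\{x\in Y:x\in G(R\cup\{o(x)\})\}$. The random variable
$$\frac{|Y'|}y-\frac{|R|}{640\kappa m}$$
has expectation at least $1/(2\kappa)$. Fix an outcome of $R$ for which it is at least this large. Then $|Y'|\ge y/(2\kappa)=5\rho\beta$. Also $|R|\le640\kappa m$, so $|R|+2m\le\beta$.

Put $P=\{o(x):x\in Y'\}$. We have $Y'\subseteq G(R\cup P)$, and therefore
$$|Y'|\le|G(R\cup P)|\le|P|+\beta\le|Y'|+\beta .$$
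Thus $|P|\ge4\rho\beta$, and $G(P)$ has at most $\beta$ colours outside $Y$. Presenting $P$ costs at least $(|P|-m)/\rho\ge3\beta$ new colours from $G(P)$. This proves Claim 2.

Now we defeat Responder. For each colour of $G(A)$ that has an owner, select one owner, and let $O$ be the set of selected points. By (1), $|U-O|\ge N/2-2m$. Since $G(A)=G(B)$, we may assume by symmetry that $|A-O|\ge N/4-m$.

Presenter repeats the following step $y/\beta=10^5\rho$ times. Let $Z$ be the set of points of $A-O$ not yet chosen. Then
$$|Z|\ge N/4-m-10^5\rho y\ge N/5 .$$
By Claims 1 and 2, she can present at most $y$ points of $Z$ and make Responder use $\beta$ new colours of $G(A)$, all of which have owners.

Afterwards there is a set $Y$ of $y$ used colours, each with an owner in $O$. No point of $O$ has been chosen. By Claim 2 she can now make Responder use a new colour from $Y$, which is impossible. □

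## 5 Bounds on Inclusions between StreamEx-criteria

Theorems 14 and 15 of [8] use elements that either meet in one stream, and then cause a synchronization, or are seen by many different learners. We use such elements to extract an admissible map from an arbitrary team.

**Theorem 10.** *Let $V=\{m+1,\dots,n\}$. If Presenter has a winning strategy for every admissible $G$ on $V$, then $[m,n]\mathbf{KeStreamEx}\not\subseteq[m',n']\mathbf{StreamEx}$.*

**Proof.** We use a finite set of *symbols*, coded by numbers. It contains a *label* for each $m$-set $J\subseteq V$, and a *marker* $(A,l,k)$ for all $A\subseteq V$, $0\le l\le n'$ and $1\le k\le|A|+2m$.

Let $M'_1,\dots,M'_{n'}$ be the $e$-th tuple of partial recursive learners. The construction below is uniform in $e$. Its outcome matters only if these learners are total.

*The set $B_e$.* Start with $\sigma^1=(\langle e,0,0\rangle,\#,\dots,\#)$. At stage $s\ge1$, put $i_s=1+(s\bmod n')$ and search for a proper extension $\sigma^{s+1}$ of $\sigma^s$ with two properties:

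- All new entries are $\#$, except for at most one, which has the form $\langle e,s,z\rangle$ for a symbol $z$.
- At some time $t$ with $|\sigma^s|<t\le|\sigma^{s+1}|$, some learner requests synchronization or $M'_{i_s}$ changes its conjecture.

Let $B_e$ be the union of the contents of all $\sigma^s$ that are defined. It is r.e. uniformly in $e$ and has at most one element from each stage.

Suppose stage $s$ never ends, and put $\sigma=\sigma^s$. Then $B_e=\mathrm{ctnt}(\sigma)$ is finite. Identify each symbol $z$ with $\langle e,s,z\rangle$. By Remark 3, every sequence $z\#^\infty$, where $z$ is a symbol or $\#$, is quiet for every learner. Moreover, learner $i_s$ makes the same conjectures on all these sequences.

Say that $i$ *answers $z$ by* a finite set $D$ if $(M'_i)^\sigma$ converges on $z\#^\infty$ to an index for $D$. This relation is $K$-r.e., because $K$ decides whether an r.e. set equals a given finite set. Define
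$$P_{A,l}=B_e\cup\{(A,l,k):1\le k\le|A|+2m\}.$$

*A procedure with oracle $K$.*

1. Search for the stage $s$ that never ends.

2. For every $A\subseteq V$, search for a number $l$ and a set $F(A)\subseteq\{1,\dots,n'\}$ with $|F(A)|<|A|+2m$ such that each $i\notin F(A)$ answers some marker $z_{A,i}=(A,l,k)$ by $P_{A,l}$. Put
$$G(A)=\{i_s\}\cup\bigcap_{A\subseteq A'\subseteq V}F(A').$$
This map is admissible.

3. Compute a winning strategy for Presenter on $G$ and follow it. When it chooses $J$, pick for each $i\notin G(J)$ a set $A\supseteq J$ with $i\notin F(A)$, and put $z_i=z_{A,i}$. *Assign* to every $j\in J$ the language
$$L_J=B_e\cup\{\text{label of }J\}\cup\{z_i:i\notin G(J)\}.$$
Then search for $m'$ members of $G(J)$ that answer $\#$ by $L_J$. Take them as Responder's move and continue.

The sets $J$ are disjoint, so each $j$ is assigned at most one language. The languages $L_J$ are distinct, so the moves found for Responder are legal.

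*The class.* For each $e$ that gives a total team, let $\mathcal L$ contain $B_e$ if all stages end. Otherwise let it contain all $P_{A,l}$ and all languages $L_J$ that get assigned.

*The class is in $[m,n]\mathbf{KeStreamEx}$.* As hypothesis space take all sets $B_e\cup D$, where $D$ is a finite set of triples with first component $e$. Sets with different $e$ are different. For equal $e$, two sets agree iff the symmetric difference of their finite parts lies in $B_e$. So equivalence is $K$-recursive.

The learners $M_1,\dots,M_n$ synchronize when the first datum appears, and thereby learn $e$. An *alarm* occurs if a single stream contains two different numbers $\langle e,s,z\rangle$ and $\langle e,s,z'\rangle$. Its learner then synchronizes. After an alarm, the learners synchronize whenever one of them has a datum outside the synchronized content $D$, and all conjecture $B_e\cup D$.

In the absence of an alarm, $M_1,\dots,M_m$ conjecture $B_e$. A learner $M_j$ with $j\in V$ simulates the construction of $B_e$. If its stream contains a marker $(A,l,k)$ of the currently running stage with $j\notin A$, it conjectures the corresponding $P_{A,l}$. Otherwise it outputs the current approximation to the language assigned to $j$.

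On an infinite $B_e$ there is no alarm, and $M_1,\dots,M_m$ succeed. All other members of $\mathcal L$ are finite, so they are learnt if an alarm occurs. Suppose none occurs. On $P_{A,l}$, the markers occupy at least $|A|+2m$ streams. At least $m$ of these streams belong to learners in $V-A$, and these learners succeed. On $L_J$, every marker of the last stage has $A\supseteq J$, so the $m$ learners in $J$ succeed.

*The class is not in $[m',n']\mathbf{StreamEx}$.* Suppose the $e$-th team learns $\mathcal L$. If all stages end, then $\bigcup_s\sigma^s$ is a streamed text for $B_e$. On it there are infinitely many requests, or every learner changes its conjecture infinitely often. So some stage $s$ never ends.

Step 2 terminates. Indeed, given $A$, the $n'+1$ languages $P_{A,l}$ are distinct, so there is an $l$ such that nobody answers $\#$ by $P_{A,l}$. Let $F$ be the set of learners that answer no marker $(A,l,k)$ by $P_{A,l}$. Suppose $|F|\ge|A|+2m$. Extend $\sigma$ by giving these markers to distinct members of $F$, with pauses everywhere else. This is a streamed text for $P_{A,l}$ on which nobody succeeds. Hence $|F|<|A|+2m$, and the search finds a suitable $F(A)$.

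Every search in step 3 terminates as well. Given $J$, extend $\sigma$ by giving the label of $J$ to $i_s$ and $z_i$ to each $i\notin G(J)$, with pauses everywhere else. This is a streamed text for $L_J$. The learners outside $G(J)$ converge to languages of the form $P_{A,l}$, which lack the label. The learners in $G(J)$, including $i_s$, behave as on $\#^\infty$. So $m'$ members of $G(J)$ answer $\#$ by $L_J$.

Thus Responder answers every move of a winning strategy for Presenter, a contradiction. □

We can now state the main result. No attempt has been made to optimize the constant.

**Theorem 11.** *Let $m'\le m$, $r=m/m'$ and $C=10^{20}$.*

- *(a) If $0\le n-n'\le\frac18(r-1)\min(m,n')$, then $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}$.*
- *(b) If this inclusion holds, then $0\le n-n'\le\min(2rn',\,Cr^2m)\le Cr^2\min(m,n')$.*
- *(c) If $n-n'>Cr^2m$, then even $[m,n]\mathbf{KeStreamEx}\not\subseteq[m',n']\mathbf{StreamEx}$.*

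**Proof.** Part (a) is Theorem 6. For (c), we have $\lceil r\rceil\le2r$ and hence $(n-m)-n'\ge10^{19}\lceil r\rceil^2m$. So Theorems 9 and 10 apply. For (b), combine (c) with Fact 2, which gives $n'\le n<m(n'/m'+1)\le2rn'$. □

## 6 Fewer Streams versus Smaller Teams

In team learning, a factor of two in the success ratio removes all dependence on the size of the team.

**Proposition 12.** *If $m/n\ge2m'/n'$, then $[m,n]\mathbf{TeamEx}\subseteq[m',n']\mathbf{TeamEx}$.*

**Proof.** Every simulator can run the whole given team. Apply Lemma 5 with $N=n$, $\mu=m$ and $k=\lfloor n'/m'\rfloor>2n/m-1$. Let $m'$ simulators follow each output sequence. □

For streams, no constant factor is enough.

**Corollary 13.** *For every $m\ge4$ and every $n>Cm^3$,*
$$[m,2n]\mathbf{TeamEx}\subseteq[1,n]\mathbf{TeamEx}\quad\text{but}\quad[m,2n]\mathbf{StreamEx}\not\subseteq[1,n]\mathbf{StreamEx}.$$

The next statement measures the loss in terms of the success ratios alone.

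**Corollary 14.** *Let $\alpha=m/n$ and $\alpha'=m'/n'$.*

- *(a) If $n'\le m$ and $\alpha'\le\alpha/8$, then $(*)$ holds.*
- *(b) Let $n=2n'$ and $\alpha\le1/2$. Then $(*)$ holds if $\alpha'\le\frac49\alpha^2$, and fails if $\alpha'>\sqrt{8C}\,\alpha^{3/2}$.*

**Proof.** In (a) we have $r\ge8n/n'$. In the first part of (b) we have $r\ge9n'/m\ge1+8n'/m$. In both cases Theorem 11(a) applies.

If $(*)$ holds in (b), then $m'\le m$ because $n\ge2m$. Theorem 11(b) gives $n'\le Cm^3/m'^2$, which says that $\alpha'^2\le8C\alpha^3$. □

So it can be much cheaper to give up nearly all the streams than to give up half of them.

## 7 A Sharp Bound for Limit-Decidable Equivalence

If hypotheses can be compared with the oracle $K$, then one simulator can look after two learners. This gains another factor of order $r$ over Theorem 6.

**Theorem 15.** *Let $r\ge20$ and $d=n-n'$. If $0\le d\le r^2m/50$ and $n'\ge m+d$, then $[m,n]\mathbf{KeStreamEx}\subseteq[m',n']\mathbf{KeStreamEx}$.*

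**Proof.** We keep the hypothesis space. All procedures below have access to $K$, so they can compare the languages named by indices. Let $L$ be the target, run the protocol of Lemma 4, and put $\mu=\lfloor m/4\rfloor$. Then $\mu\ge m/5\ge2m'$.

Divide the learners outside $Q$ into $d$ pairs and $n'-m-d$ single learners. Each pair and each single learner gets one simulator, and the simulator of a single learner copies it. The remaining $m$ simulators are *reserves*.

*Terminology.* A learner $j$ *can settle on $H$ at $i$* if there is a nonempty finite sequence $\tau$ over $X_i$, called a *witness*, such that $M_j^\sigma$ outputs one fixed index for $H$ on $\tau$ and all its extensions over $X_i$. Being a witness is decidable from the jump of stream $i$.

A learner $j$ *can fail at $i$* if, on some text for $X_i$, $M^\sigma_j$ does not converge to an index for $L$. This is so if it can settle on some $H\ne L$ at $i$. By the locking sequence argument [3], it is also so if it cannot settle on $L$ at $i$.

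Call $j$ *safe* if $M_j^\sigma$ converges to an index for $L$ on every infinite sequence over $L$ that is quiet for $j$. A safe learner cannot fail at any $i$. So at every $i$ it can settle on $L$ and on nothing else.

At stage $t\geq 1$, learner $j$ *proposes* $H$ if $M_j^\sigma(\#^u)$ is one fixed index for $H$ for all $u\ge t$. It *supports* $H$ if, in addition, there is no nonempty $\tau$ over $H$ with code at most $t$ such that $\tau\#^\infty$ is quiet for $j$ and $M^\sigma_j(\tau\#^u)$, for all $u\geq0$, is one fixed index for a language other than $H$. Both notions are $K$-decidable. Each learner proposes at most one language, and a safe learner supports $L$ at almost all stages.

*The common procedure.* All simulators run the same procedure with oracle $K$. Initially all pairs are *intact*, and a set called the *pool* equals $Q$. At each stage, do the following.

1. If some language $H$ is supported by members of $\mu$ different intact pairs, take one supporter from each of $\mu$ such pairs. These learners form a *block with language $H$*. Their pairs become *broken*, and the other member of each pair is called its *partner*. Give the *ranks* $1,\dots,m'$ to the simulators of $m'$ of these pairs, and put the corresponding $m'$ partners into the pool.

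2. If $\mu$ members of the pool propose a language not yet output by reserves, let $m'$ unused reserves output it.

At most $d/\mu$ blocks are formed, so the pool never has more than $m+5d/r$ members. Step 2 therefore applies to at most $5+25d/(rm)\le r$ languages, and the $m=rm'$ reserves suffice.

*The simulator $i$ of a pair.* At stage $t$ it considers witnesses at $i$ with code at most $t$. It outputs $H$ and halts as soon as one of the following holds.

- (A) Its pair is intact at the start of stage $t$, and both members can settle on $H$.
- (B) Its pair was broken earlier, it has no rank, and the partner can settle on $H$.
- (C) Its pair was broken earlier, it has rank $k$, and either $\mu-k+1$ members of its block can settle on $H$, or $H$ is the language of the block and $k$ members can settle on it.

Call a simulator *right* if its procedure outputs $L$ or, for a copying simulator, if it converges to an index for $L$. Otherwise call it *wrong*. By the limit lemma, right simulators succeed. Suppose that fewer than $m'$ are right.

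*There are few safe learners.* Consider a simulator of rank $k$ whose block has at least $k$ safe members. The language of the block is then $L$. Rule (A) cannot give a language other than $L$, because the witness would have prevented the block member of this pair from supporting $L$ when the block was formed. Rule (C) cannot give another language either, since any $\mu-k+1$ block members include a safe one. Unless the simulator has already halted, (C) eventually applies with $L$. So the simulator is right. It follows that all blocks together have fewer than $m'$ safe members.

Fewer than $2\mu$ safe learners belong to pairs that stay intact, since otherwise step 1 would apply at almost every stage. Fewer than $\mu$ members of the pool ever propose $L$, since otherwise $m'$ reserves would be right.

*An assignment.* Assign the members of $Q$ to the reserves. To the other simulators we assign distinct learners outside $Q$, in such a way that the learner of each wrong simulator $i$ can fail at $i$.

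- A copying simulator gets the learner it copies.
- The simulator of a pair that stays intact gets a member of that pair. If it is wrong, then by (A) both members can settle on another language or one cannot settle on $L$. So a suitable member exists.
- An unranked simulator of a broken pair gets the partner, which is suitable by (A) and (B).
- A ranked simulator gets the partner if it is right or halts by (A).

There remain the wrong ranked simulators that do not halt by (A). For such a simulator $i$ of rank $k$, at least $k$ members of its block can fail at $i$. If it halts, this follows from (C) and $\mu-k+1\ge k$. If it never halts, at most $\mu-k$ members can settle on $L$. So within each block these simulators can be given distinct suitable members, in order of increasing rank.

Now apply Lemma 4(c). The learner assigned to a wrong simulator $i$ other than a reserve gets a text for $X_i$ on which it fails. The other assigned learners get the streams of their simulators. Each unassigned learner gets $\#^\infty$ if it is safe, and otherwise a quiet sequence over $L$ on which it fails.

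A successful learner is then assigned to a right simulator, or is a member of the pool that proposes $L$, or is a safe member of a block or of an intact pair. Their number is less than
$$m'+\mu+m'+2\mu\le m.$$
This contradicts Lemma 4(c). □

**Corollary 16.** *Let $m\ge2m'$. Among all $n,n'$ with $[m,n]\mathbf{KeStreamEx}\subseteq[m',n']\mathbf{KeStreamEx}$, the largest value of $n-n'$ lies between $m^3/(800m'^2)$ and $Cm^3/m'^2$.*

**Proof.** The upper bound is Theorem 11(c). For $r\ge20$, the lower bound follows from Theorem 15. For $r<20$, use the copying argument in the proof of Theorem 6. It keeps the hypothesis space and allows $n-n'=m-m'\ge m/2\ge r^2m/800$. □

## 8 Conclusion

Inclusions between stream learning criteria are limited by the difference $n-n'$, and not only by the success ratios. For every $m$ this difference is bounded independently of $n$. For every fixed $m/m'>1$ its permitted range is determined up to a constant factor. For hypothesis spaces with limit-decidable equivalence and $m\ge2m'$, its largest value is $\Theta(m^3/m'^2)$.

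We have not obtained an exact characterization of $(*)$. For acceptable numberings and $m\ge2m'$, the largest value of $n-n'$ lies between $\Omega(m^2/m')$ and $O(m^3/m'^2)$. By Theorem 15, a smaller order for the upper bound would have to exploit the difficulty of deciding whether two conjectured grammars are equivalent.
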